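# Deterministic Black-Box Scheduling in the Congested Clique Has Logarithmic Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the cost of scheduling $t$ deterministic jobs in the $\mathsf{CLIQUE}$ model without randomness. Let $\mathsf{GC}$ (global congestion) be the total number of messages of the jobs divided by $n^2$, and let $\mathsf{dilation}$ be their largest round complexity. For jobs whose nodes have $M\le n$ words of memory, Censor-Hillel, Maus and Polosukhin gave a deterministic algorithm that takes $O(\mathsf{GC}+\lceil\tau\rceil\cdot\mathsf{dilation})$ rounds, where $\tau=Mt/n$. At $M=n$, this is no better than running the jobs one by one.

First, we remove the memory assumption. Any $t=\mathrm{poly}(n)$ jobs with $O(n\log n)$ bits of input and output per node can be scheduled deterministically in $O((t+\mathsf{GC})\log(t+1)+\mathsf{dilation})$ rounds. For memory-efficient jobs we obtain $O((\tau+\mathsf{GC})\log(\tau+2)+\mathsf{dilation})$ rounds. Both algorithms use the unbounded local computation of the model.

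Then, we show that the logarithm is necessary for black-box algorithms. These may replicate, move, delay and encode data freely, but learn about a protocol only by executing its true steps. For every fixed $\varepsilon>0$, every $t\le n^{1-\varepsilon}$ and all large $\tau$, a deterministic black-box algorithm needs $\Omega(\tau\log\tau)$ rounds on some jobs with $\mathsf{GC}\le\tau$ and $\mathsf{dilation}\le\tau^{\varepsilon}$. It must therefore lose either a factor $\Omega(\log\tau)$ on $\tau+\mathsf{GC}$ or a factor $\tau^{1-\varepsilon}$ on the dilation. This also separates deterministic from randomized black-box scheduling.

## 1 Introduction

A parallel system that serves many jobs should run them together, so that bandwidth left unused by one job goes to another. The difficulty is that a job reveals its communication pattern only as it runs, and several jobs may need the same machine at the same time.

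The standard remedy is randomness. Leighton, Maggs and Rao [LMR94] used random delays for packet routing, and Ghaffari [Gha15] extended them to arbitrary $\mathsf{CONGEST}$ protocols. Censor-Hillel, Maus and Polosukhin [CMP21] studied the problem in the $\mathsf{CLIQUE}$ model, where $n$ *machines* must simulate $t$ *jobs* with $n$ *nodes* each. By placing nodes on machines at random, they schedule the jobs in
$$O(t+\mathsf{GC}+\mathsf{dilation}\cdot\log n)$$
rounds with high probability. This only requires the jobs to be *I/O efficient*, that is, to have $O(n\log n)$ bits of input and output per node.

Their deterministic algorithm moves the states of all nodes in every round. For *$M$-memory efficient* jobs, whose states fit in $M$ words, it takes
$$O(\mathsf{GC}+\lceil\tau\rceil\cdot\mathsf{dilation})\text{ rounds},\qquad\text{where }\tau=Mt/n.$$
When a node keeps $n$ words, such as the weights of its incident edges, the factor on the dilation is $t$.

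We ask whether deterministic scheduling really needs small memory, and what the absence of randomness costs. We show that no memory assumption is needed, and that for black-box algorithms the cost is a logarithmic factor.

### 1.1 Our Contributions

Throughout, jobs are deterministic. Random bits can be supplied to a job as part of its input. As in [CMP21], local computation is free.

**Deterministic scheduling.** Our first algorithm needs only I/O efficiency.

**Theorem 1.1.** *There is a deterministic algorithm that schedules $t=\mathrm{poly}(n)$ I/O efficient jobs in $O((t+\mathsf{GC})\log(t+1)+\mathsf{dilation})$ rounds.*

The algorithm simulates each node on $O(\log t)$ machines and lets a constant fraction of the machines fall behind. Only a few nodes can have many copies on those machines. Each such node gets reserved bandwidth on a machine that keeps it up to date. The same method handles memory-efficient jobs.

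**Theorem 1.2.** *For $M\le n$, there is a deterministic algorithm that schedules $t=\mathrm{poly}(n)$ jobs that are $M$-memory efficient in $O((\tau+\mathsf{GC})\log(\tau+2)+\mathsf{dilation})$ rounds.*

Neither algorithm needs to know $\mathsf{GC}$ or $\mathsf{dilation}$. For any $k\ge1$, we may split the jobs into $\lceil\tau/2^k\rceil$ groups of nearly equal size and run the groups one after another. This gives
$$O\big(k(\tau+\mathsf{GC})+\lceil\tau/2^k\rceil\cdot\mathsf{dilation}\big)\tag{1}$$
rounds. The case $k=1$ is the deterministic bound of [CMP21].

**Lower bound.** All the $\mathsf{CLIQUE}$ algorithms above are *black-box* (Definition 2.2): they learn about a protocol only by executing steps that occur in its true execution. For such algorithms, randomness is needed to avoid the logarithm.

**Theorem 1.3.** *For every $\varepsilon\in(0,1)$ there is a $c>0$ such that the following holds whenever $M\le n$, $t\le n^{1-\varepsilon}$ and $\tau=Mt/n\ge1/c$. For every deterministic black-box algorithm, there are $t$ jobs that are both I/O efficient and $M$-memory efficient, with $\mathsf{GC}\le\tau$ and $\mathsf{dilation}\le\tau^{\varepsilon}$, on which it takes at least $c\,\tau\log\tau$ rounds.*

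The theorem places no restriction on how machines encode their messages. In its range of parameters, it has three consequences for black-box scheduling.

- The best deterministic overhead over $\tau+\mathsf{GC}+\mathsf{dilation}$ is $\Theta(\log\tau)$. For I/O efficient jobs (take $M=n$), the best overhead over $t+\mathsf{GC}+\mathsf{dilation}$ is $\Theta(\log t)$.
- A deterministic bound $a(\tau+\mathsf{GC})+b\cdot\mathsf{dilation}$ requires $a=\Omega(\log\tau)$ or $b\ge\tau^{1-\varepsilon}$. Thus the factor $\lceil\tau\rceil$ of [CMP21] is optimal up to $\tau^{o(1)}$ whenever $a=o(\log\tau)$, while $a=O(\log\tau)$ already allows $b=O(1)$.
- For $M=n$, $\varepsilon\le1/2$ and $t\ge\log^2n$, random shuffling [CMP21] schedules the hard jobs in $O(t)$ rounds. Randomness therefore saves a factor $\Omega(\log t)$.

Some upper bound on $t$ is necessary. If $t\ge n$, sending each job to a single machine takes only $O(\tau)$ rounds.

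### 1.2 Related Work

The closest work is [CMP21], whose model and parameters we use. We know of no earlier deterministic scheduler that beats sequential execution for general I/O efficient jobs, and of no earlier separation between deterministic and randomized scheduling in this model. Unconditional lower bounds in the $\mathsf{CLIQUE}$ face circuit-complexity barriers [DKO14], which motivates the black-box setting.

Replication along an expander comes from deterministic simulations of shared memory, due to Upfal and Wigderson [UW87] and Alt, Hagerup, Mehlhorn and Preparata [AHMP87]. There, it suffices to update any majority of the copies, because a write replaces the old value. This does not suffice for scheduling, since a copy of a node is useless if it has missed even one inbox. We handle this with distributed queues and the online matching strategy of Feldman, Friedman and Pippenger [FFP88]. Duplicated computation has also been studied in scheduling with communication delays [MRSSV20].

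Upfal and Wigderson prove an $\Omega(\log n/\log\log n)$ lower bound for shared-memory simulation by accessing cells whose copies lie on few machines. Our adversary starts from this idea and iterates it over nested sets of machines. It must also cope with encoded data and with jobs that advance at different speeds. For encodings, we adapt the notion of blockwise density [GLMWZ16] to Kolmogorov complexity [LV08].

## 2 Preliminaries

**The $\mathsf{CLIQUE}$ model.** There are $n$ machines $p_0,\dots,p_{n-1}$, and we assume $n$ is large. A *word* is $\log n$ bits, logarithms are binary, and $[n]=\{0,\dots,n-1\}$. In each round, every machine may send $O(1)$ words to every other machine. We regard this bandwidth constant as fixed.

**Claim 2.1 (Lenzen's routing [Len13]).** *If each machine is the source and the destination of at most $X$ messages, for a known $X$, then all messages can be delivered deterministically in $O(1+X/n)$ rounds.*

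**Protocols and jobs.** A job is a protocol together with an input. Machine $p_i$ holds the input of the $i$-th node of every job and must produce that node's output. A protocol consists of two subroutines, which each node applies once per *protocol round*.

- $\mathsf{update}$ maps the previous state and the inbox to a new state. The first update reads the input instead.
- $\mathsf{emit}$ maps the state to the outbox, or to the output if the node halts.

A job is *$M$-memory efficient* if every state fits in $M$ words and determines how many messages are sent to the node in the current protocol round. In that case, $\mathsf{emit}$ also returns this number.

The *history* of a node consists of its input and its inboxes so far. We write $m^r$ for the number of messages that all jobs send in protocol round $r$, so that $\mathsf{GC}=\sum_r m^r/n^2$.

**Definition 2.2 (Black-box algorithm).** *A scheduling algorithm is black-box if it learns about the protocols only by calling their subroutines, and the following hold.*

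1. *Every call, with its full argument, occurs in the standalone execution of the job.*
2. *Every state or message in an argument was returned by a call made in an earlier round, or made earlier by the same machine.*
3. *Every update of the standalone execution is performed at least once.*

Any machine may make a call, and calls may be repeated. Jobs need not advance together, and machines may exchange arbitrary functions of what they know.

**Bounded differences.** We use the following inequality [McD89]. Let $Y$ be a function of independent variables, such that changing the $i$-th variable changes $Y$ by at most $c_i$. Then $\Pr[Y\le \mathrm{E}[Y]-a]\le\exp(-2a^2/\sum_i c_i^2)$.

## 3 Deterministic Scheduling

In this section we prove Theorems 1.1 and 1.2. We replicate $nh$ *units*, for an integer $h=\mathrm{poly}(n)$. A unit is a node in Section 3.2 and a bundle of nodes in Section 3.3.

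### 3.1 Placing the Copies

Let $d=4\lceil\log(h+1)\rceil$ and $z=\lceil6n/d\rceil$, so that $6n\le dz\le7n$. Every machine owns $448$ *slots*. Each unit $v$ is given a set $\Gamma(v)$ of at most $4d$ slots, whose owners are its *hosts*. A set $B$ of machines *exposes* $v$ if it owns at least $d$ slots of $\Gamma(v)$.

**Lemma 3.1 (Placement).** *There is a choice of $\Gamma$ such that:*

- *(P1) every set of at most $n/32$ machines exposes fewer than $z$ units;*
- *(P2) every set $X$ of at most $2z$ units has $|\Gamma(X)|\ge2d|X|$.*

**Proof.** Let each unit draw $4d$ slots independently and uniformly.

A fixed set of at most $n/32$ machines exposes a given unit with probability at most $2^{4d}32^{-d}=2^{-d}$. Using $h\le2^{d/4}$ and $d\le2\cdot2^{d/4}$, it exposes $z$ units with probability at most
$$(enh2^{-d}/z)^z\le(d\,2^{-3d/4}/2)^z\le2^{-dz/2}\le2^{-3n}.$$
Hence (P1) fails with probability at most $2^{-2n}$.

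Now fix $x\le2z$ units, and let $y=16dx/(448n)\le1/2$. Each of their $4dx$ draws repeats an earlier one with conditional probability at most $y/4$. More than half of the draws are repeats with probability at most $2^{4dx}(y/4)^{2dx}=y^{2dx}$. The number of sets of $x$ units is at most $(enh/x)^x\le(dh/(10y))^x$. Hence (P2) fails with probability at most
$$\sum_{x\ge1}(dh\,2^{1-2d}/10)^x\le1/9.\qquad∎$$

All machines find the same $\Gamma$ by exhaustive search. The next claim is the strategy of [FFP88, Proposition 1]. We include its proof for completeness.

**Claim 3.2 (Reservations).** *Let $U$ be a set of at most $z$ units that changes online. One can maintain pairwise disjoint sets $\mathrm{Res}(v)\subseteq\Gamma(v)$ of size $d$, for $v\in U$, such that $\mathrm{Res}(v)$ does not change while $v$ stays in $U$.*

**Proof.** We release and reserve slots one at a time, doing releases first. Let $F$ be the set of free slots, and define
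$$f(X)=|\Gamma(X)\cap F|-\sum_{v\in X}\big(d-|\mathrm{Res}(v)|\big).$$
We maintain $f(X)\ge0$ for all $|X|\le2z$. This holds initially by (P2), and releasing a slot never decreases $f$.

Suppose $v$ needs another slot. Call $X$ *tight* if $|X|\le2z$ and $f(X)=0$. At most $dz$ slots are reserved, so (P2) gives $f(X)\ge d|X|-dz$. Tight sets therefore have size at most $z$. Since $f$ is submodular, the union of two tight sets is tight.

Let $Y$ be the union of all tight sets that avoid $v$. Then $f(Y)=0$ and $f(Y\cup\{v\})\ge0$, so $\Gamma(v)\setminus\Gamma(Y)$ contains a free slot. Give this slot to $v$. This leaves $f(X)$ unchanged if $v\in X$ or $X\subseteq Y$. Every other $X$ of size at most $2z$ is not tight, and $f(X)$ drops by at most one. ∎

### 3.2 Scheduling I/O Efficient Jobs

Here the units are the nodes, and $h=t$. The algorithm uses two structures.

**Queues.** Each machine $p$ has a queue $Q_p$ of messages that it has yet to read. The $i$-th entry ever added to $Q_p$ is stored at machine $p_{i\bmod n}$. In one *pass*, every machine $p$ reads and removes the first $\min\{n,|Q_p|\}$ entries of its queue, and then broadcasts whether the queue is empty. These entries lie on distinct machines, so a pass takes $O(1)$ rounds.

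**Guardians.** The machines share a set $B$ of at most $n/32$ machines. They all apply Claim 3.2 locally, in the same way, to the set of nodes exposed by $B$. Every exposed node has a *guardian*, which is the owner of one of its reserved slots. A machine thus guards at most $448$ nodes.

To *switch* from $B$ to a new set $B'$, we update the reservations. A node exposed by both sets keeps its guardian. A newly exposed node reserves $d$ slots, and fewer than $d$ of its slots belong to the old set $B$. It can therefore choose a guardian **outside the old set $B$**, and it does so. Once $B'$ is known, switching needs no communication.

---

**Algorithm 1.** Epoch $r$, which simulates protocol round $r$ of all jobs.

1. Each machine outside $B$ computes the outboxes of the nodes it hosts and broadcasts their total size. Let $H$ consist of the $\lfloor n/64\rfloor$ machines with the largest totals. Switch to $B\cup H$.
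2. The *speaker* of a node is its guardian if the node is exposed, and otherwise its first host outside $B\cup H$. The speakers spread the outboxes evenly over all machines.
3. Append each message to the queue of every host of its recipient.
4. Perform passes until at most $n/64$ queues are nonempty. Switch to the set of owners of those queues.
5. Deliver every message of round $r$ that is addressed to an exposed node to that node's guardian.

---

Each message carries its job, round, sender and recipient, which takes $O(1)$ words.

**Proof of Theorem 1.1.**

**Algorithm.** Start with $B=\emptyset$. Treat the inputs as messages to their nodes, spread them evenly, and apply Steps 3–5. Then run epochs until the speakers report that all nodes have halted. Finally, choose speakers as in Steps 1–2, with the outputs in place of the outboxes, and send each output to its original machine.

**Correctness.** We show that the following holds at the start of every epoch:

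> $|B|\le n/64$, each machine outside $B$ knows the histories of all nodes it hosts, and each guardian knows the histories of all nodes it guards.

This is trivial before the inputs are distributed, when all histories are empty.

In Step 1 we have $|B\cup H|\le n/32$, so (P1) applies. New guardians lie outside $B$, and so know the required histories. A node that is not exposed has at least $2d$ slots by (P2), so it has a host outside $B\cup H$. Hence every node has a speaker that can compute its outbox.

After Step 4, each machine outside the new set has an empty queue, and so knows all histories of the nodes it hosts. Each guardian either was already the guardian of that node or lies outside the previous set. In both cases, it can lack only the messages of round $r$, which Step 5 supplies. The same argument covers the distribution of the inputs.

**Round complexity.** The totals in Step 1 sum to at most $4dm^r$. A machine outside $B\cup H$ therefore has a total of at most $256dm^r/n$. Guarded nodes add $O(n)$ messages per machine. In Step 2, the speakers broadcast their message counts, which gives $m^r$ and a global numbering of the messages. Claim 2.1 then spreads the messages in $O(1+dm^r/n^2)$ rounds.

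In Step 3, each machine creates at most $4d\lceil m^r/n\rceil$ copies. It tells every machine $p$ how many of them belong in $Q_p$, and $p$ replies with a range of queue positions. The new positions of each queue are consecutive, so a machine stores at most $n+4dm^r/n$ new entries. This step also takes $O(1+dm^r/n^2)$ rounds. So does Step 5, because each guardian receives $O(n)$ messages.

We bound Step 4 over the whole execution. A pass that is not the last of its epoch leaves more than $n/64$ queues nonempty, and so removes more than $n^2/64$ entries. Only $O(d(t+\mathsf{GC})n^2)$ entries are ever created. There are therefore $O(d(t+\mathsf{GC}))$ such passes.

The inputs and outputs count as $O(tn^2)$ further messages. Summing over the epochs gives $O(d(t+\mathsf{GC})+\mathsf{dilation})$ rounds. ∎

### 3.3 Scheduling Memory-Efficient Jobs

We now pack several nodes into one unit. A unit may then have more traffic than its guardian can handle. We resolve this by moving states, as in [CMP21], but only for the exposed units.

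**Proof of Theorem 1.2.**

**Algorithm.** Each machine performs the first update of its $t$ nodes. It packs them into $h\le\lceil2\tau\rceil$ bundles of at most $\lfloor n/M\rfloor$ nodes. We run Algorithm 1 with the bundles as units. The first states serve as inputs and the final states serve as outputs. Guardians keep current states rather than histories, which takes $O(n)$ words per guardian.

In Steps 2 and 5, guardians delegate their nodes to *helpers*. Give each guarded node a weight equal to $M$ plus the number of messages it sends (in Step 2) or receives (in Step 5). The guardian obtains this number from the state. Each weight is at most $2n$, and the total weight is $W=O(n^2+m^r)$.

Order the guarded nodes by guardian and then by identifier. Once the guardians broadcast their total weights, each can compute the prefix sums of its own nodes. A node preceded by total weight $x$ is sent to helper $p_{\lfloor xn/W\rfloor}$. Each helper broadcasts the first node it received, which makes the assignment public.

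In Step 2, the helpers act as speakers. In Step 5, they receive the inboxes, perform the updates, and return the new states to the guardians.

**Correctness.** The previous invariant holds, with states in place of histories for the guardians. A new guardian computes the states it needs from the histories it knows.

**Round complexity.** Each helper gets weight at most $W/n+2n$, and each guardian sends and receives $O(n)$ words. Delegation thus adds $O(1+m^r/n^2)$ rounds to epoch $r$. The first and final states amount to $O(\tau n)$ words per machine, and $d=O(\log(\tau+2))$. The previous analysis gives the stated bound. ∎

## 4 A Lower Bound for Deterministic Scheduling

In this section we prove Theorem 1.3. We begin with an outline.

An algorithm that takes far fewer than $\rho\tau$ rounds can keep a typical node on at most $\rho$ machines. A random constant fraction of the machines then contains all copies of a $2^{-O(\rho)}$ fraction of the nodes. We send new data to these nodes. The smaller set of machines has less bandwidth, so it can keep only $\rho/2$ copies up to date. We repeat inside this set until it cannot afford even one copy. The fraction of nodes that survives is $2^{-O(\rho+\rho/2+\cdots)}=2^{-O(\rho)}$, which allows $\rho=\Theta(\log\tau)$.

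Two issues arise. Encoded data has no obvious number of copies, which we address in Section 4.2. The algorithm may also run different jobs at very different speeds, so we attack on many time scales at once.

### 4.1 The Hard Jobs

**Parameters.** We assume that $n$, $M$ and $t$ are powers of two. Otherwise we round them down and leave the extra nodes and jobs idle, which changes only constants. All estimates are for sufficiently large $\tau$. Note that $\tau\le n$ and $M\ge n^\varepsilon$.

Let $q\ge80/\varepsilon$ be a constant power of two, and put
$$q_j=2^jq,\qquad g_0=1,\qquad g_j=4q_jg_{j-1},\qquad \pi_j=\tfrac12(4q_{j+1})^{-3}.$$
Let $\rho$ be the largest power of two with $\rho\sum_{j\ge0}2^{-j}\log(1/\pi_j)\le(\log\tau)/q$. The series converges, so $\rho=\Theta(\log\tau)$.

We show that the algorithm cannot finish in $R=\eta\rho\tau$ rounds, where $\eta\le1$ is a small constant power of two that we fix at the end. We use *levels* $j=0,\dots,L$, where $L=1+\log\rho$. Define
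$$\rho_j=\rho/2^j,\qquad \mu_j=\pi_j^{\lfloor\rho_j\rfloor},\qquad \gamma_j=2^{\lceil(\log R)/q_j\rceil},\qquad \theta=2\rho g_L^3,$$
$$x_{L+1}=1,\qquad x_j=x_{j+1}\,\theta^2\gamma_j/\mu_j,\qquad \Delta=x_0,$$
$$w=M/C_0,\qquad \ell_j=w/\theta^j,\qquad u_j=n\theta^j/(g_j\Delta),$$
where the absolute constant $C_0$ is a large power of two.

Each job will have $\Delta$ *steps*, and each node will have $w$ words of input. An attack of level $j$ targets at most $n/g_j^3$ machines. In each of at most $x_j$ steps of a job, it sends $\ell_j$ words to each of $u_j$ nodes.

We have $\log\theta=O((\log\log\tau)^2)$ and $L=O(\log\log\tau)$, and hence
$$\theta^{2L+2}\le\Delta\le(2\theta^2)^{L+1}R^{2/q}\tau^{1/q}=\tau^{3/q+o(1)}\le\tau^{\varepsilon/20}.\tag{2}$$
We also use that $1/\mu_j\le\Delta$, that $\ell_L\ge n^{\varepsilon/2}$, that $n/\Delta=u_0\le\dots\le u_L\le n$, and that $u_{j+1}\le\theta u_j$.

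**Attacks and types.** The only *$0$-interval* is $[R]$. For $j\ge1$, a *$j$-interval* is a dyadic subinterval of $[R]$ of length $2^{\lfloor i\log R/q_j\rfloor}$, for some integer $0\le i\le q_j$. Consecutive lengths differ by a factor of at most $\gamma_j$, and every $j$-interval is a $(j+1)$-interval.

An *attack* of level $j\le L$ is a chain $A=(I_0\supseteq\dots\supseteq I_j)$ in which $I_i$ is an $i$-interval. It runs during the rounds in $I_A=I_j$. Its *parent* is obtained by deleting the last interval, and its *type* is its sequence of lengths. There are at most $\prod_{i=1}^j(q_i+1)\le g_j/2^j$ types of level $j$. Attacks of the same type run during disjoint intervals.

**Blocks.** A *block* of level $j$ is a labelled list of $\ell_j$ positions of input words, which belong to distinct nodes of one job. Its *content* is the list of words at these positions. A *batch* of level $j$ consists of $u_j$ such blocks from one job.

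**Claim 4.1.** *One can fix $n^3$ batches for every job and level such that:*

- *(B1) any $x\le n/64$ blocks of level $j$ cover at least $x\ell_j/2$ positions;*
- *(B2) each node appears in at most $w$ blocks of each batch.*

**Proof.** Split the nodes of a job into $\ell_j$ equal groups. Each block draws one uniform position from each group.

A group has at least $n$ positions. Among $x\le n/64$ blocks, each draw is therefore a repeat with conditional probability at most $1/64$. More than half of the draws are repeats with probability at most $2^{x\ell_j}64^{-x\ell_j/2}=4^{-x\ell_j}$. There are at most $n^{5x}$ sets of $x$ blocks of level $j$.

The count in (B2) is binomial with mean $u_j\ell_j/n\le w/\Delta$, so it exceeds $w$ with probability at most $2^{-w}$. Since $w\ge\ell_j\ge n^{\varepsilon/2}$, a union bound gives both properties. ∎

**The protocol.** The state of a node contains its identity, a round counter, its input, and one register for each type. In each step, the protocol goes through the types in a fixed order and spends two protocol rounds on each.

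1. The node looks up an *instruction* in a table that is hardwired in the protocol. The table is indexed by node, step and type, and an instruction is either empty or the label of a block. In the latter case, the node requests the words of that block from their owners.
2. The owners reply. The node stores the label and the content in the register of that type, replacing what was there.

A step ends with two more protocol rounds. In the first, all nodes send a message to node $0$. In the second, node $0$ sends a message to all nodes. After $\Delta$ steps, the nodes halt with empty output.

For each job, step and type of level $j$, the table will hand out at most one batch of level $j$, giving its blocks to distinct nodes.

**Claim 4.2.** *For every such table, the jobs are I/O efficient and $M$-memory efficient, with $\mathsf{GC}\le\tau$ and $\mathsf{dilation}\le\Delta^2\le\tau^\varepsilon$.*

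**Proof.** The registers take $\sum_j(g_j/2^j)(\ell_j+O(1))=O(w)$ words. By (B2), pending requests also take $O(w)$ words. A state thus fits in $M$ words if $C_0$ is large enough. For a fixed table, the node and the round determine the number of incoming messages.

One step of one job sends at most $2n+2\sum_j(g_j/2^j)u_j\ell_j\le2n+4nw/\Delta$ messages. Hence $\mathsf{GC}\le6tw/n\le\tau$. A step has $O(g_L)$ protocol rounds, so (2) bounds the dilation. ∎

### 4.2 What a Machine Knows

Fix a deterministic black-box algorithm. Let $K(\cdot\mid\cdot)$ denote prefix Kolmogorov complexity, measured in words. It is always also conditioned on the algorithm, the parameters, and the positions of all blocks. Fix the input $Z$ of all jobs, a string of $ntw$ words, such that $K(Z)\ge ntw$. For a set $S$ of blocks, $K(S\mid\cdot)$ refers to the list of their labels and contents.

The result of a call is determined by its argument and $O(1)$ words that depend on the table, namely an instruction and a message count. The *view* of a machine is the chronological record of its input, the messages it has received, and these table words for each distinct call it has made. The view determines everything that the machine has done. All statements below concern the first $R$ rounds.

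**Lemma 4.3.** *Each machine makes calls for only $O(\rho t)<n$ nodes, and reads at most $n$ table words in total. Hence its view has $O(\rho\tau n)$ words, and grows by $O(|I|n)$ words during any interval $I$.*

**Proof.** Suppose the machine has made calls for $a$ nodes. Its view then has at most $tw+O(Rn)+O(a\Delta^2)$ words. Every argument contains the input of its node, so the view determines the inputs of these $a$ nodes. Listing all other inputs then describes $Z$. Therefore
$$aw\le O(\rho\tau n)+O(a\Delta^2).$$
Since $\Delta^2=o(w)$, we get $a=O(\rho t)$. By (2) and $t\le n^{1-\varepsilon}$, the number of table words is $O(\rho t\Delta^2)\le n$. ∎

A step of a job is *opened* when some machine first makes a call that belongs to it.

**Claim 4.4.** *The steps of a job are opened in order, at most one per round. When a step is opened, all updates that store the blocks of earlier steps have been performed.*

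**Proof.** Because of the messages through node $0$, every call of step $s+1$ depends on calls of all $n$ nodes in step $s$, including those that store blocks. If both steps were opened in the same round, then by Definition 2.2(2) a single machine would have made all these calls. This contradicts Lemma 4.3. ∎

A family of blocks is *$(\lambda,\kappa)$-hidden* from a machine if every subfamily $S$ with $|S|\le\kappa$ satisfies $K(S\mid\text{view})\ge\lambda|S|$.

Starting at a moment when a family is $(\lambda,\kappa)$-hidden, we can run the following *marking process*. Whenever some set $S$ of at most $\kappa/2$ unmarked blocks has $K(S\mid\text{view})<\lambda|S|/2$, we mark all of $S$. Marks are permanent. By construction, the unmarked blocks are always $(\lambda/2,\kappa/2)$-hidden.

**Lemma 4.5 (Marking).** *Let $\lambda$ exceed a sufficiently large constant. If the view has grown by at most $s\le\lambda\kappa/8$ words since the process started, then at most $4s/\lambda$ blocks are marked.*

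**Proof.** Consider the first time that the number $x$ of marked blocks exceeds $4s/\lambda$. Then $x\le4s/\lambda+\kappa/2\le\kappa$.

Given the old view, we describe all marked blocks as follows. We give the new part of the view. For each marked set, we give the length of the view when the set was marked, and its shortest program given that view. This takes at most $s+\lambda x/2+O(x)<\lambda x$ words, which contradicts that the family was hidden. ∎

Put $\kappa_j=n/2^{j+7}$. We only use the lemma with $\lambda\ge\ell_L/16$, $\kappa\ge\kappa_L$ and $s=O(\rho\tau n)$. By (2),
$$4s/\lambda=O(\rho t\theta^L)\le t\Delta\le\kappa_L/2.\tag{3}$$
So the lemma always applies, and each process marks at most $t\Delta$ blocks.

**Lemma 4.6 (Fresh batches).** *At any moment and for any level $j$, one can choose $\Delta$ batches of level $j$ per job, such that the family of all their blocks is $(\ell_j/8,\kappa_0)$-hidden from every machine.*

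**Proof.** By (B1), a set $S$ of $x\le n/64$ blocks reveals at least $x\ell_j/2$ words of $Z$. Hence $K(S)\ge x\ell_j/2-O(1)$. The family of all blocks of level $j$ is thus $(\ell_j/4,n/64)$-hidden given the empty view.

Run the marking process for each machine, starting from the empty view. By (3), at most $n^2$ blocks are marked in total. Each job has $n^3$ batches, so we can choose batches that contain no marked block. ∎

### 4.3 The Adversary

The adversary fills in the table while the algorithm runs. It fixes the instructions of a step when the step is opened, and no earlier call depends on them. Steps that are not opened within $R$ rounds get empty instructions. Since the algorithm is deterministic, it behaves in the same way when the finished table is hardwired in advance.

An attack $A$ of level $j$ is set up at the start of $I_A$, after its parent. It has the following data.

- A *target* $P_A$ of at most $n/g_j^3$ machines.
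- A set of *engaged* jobs, each with a *pool* of $x_ju_j$ nodes.
- For each machine $p\notin P_A$ and each pool node $v$, a *witness* of $v$ for $p$. This is a block that an ancestor of $A$ has already given to $v$. For each such $p$, the witnesses are distinct and form an $(\ell_{j-1}/16,\kappa_j)$-hidden family.

For the attack of level $0$, the target consists of all machines, every job is engaged, and each pool consists of all $n=x_0u_0$ nodes.

**Running an attack.** At the start of $I_A$, choose fresh batches of level $j$ by Lemma 4.6. Consider the first $x_j$ steps that an engaged job opens during $I_A$. In each of them, give one unused fresh batch to $u_j$ unused pool nodes, under the type of $A$. For a machine $p\in P_A$, the witness of such a node is its new block.

During $I_A$, we run one marking process for each machine. For $p\in P_A$, it runs on the fresh blocks with parameters $(\ell_j/8,\kappa_j)$. For $p\notin P_A$, it runs on the witnesses with parameters $(\ell_{j-1}/16,\kappa_j)$. Different attacks have separate marks.

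A node is *served* once $A$ has given it a block and a later step of its job has been opened. A machine $p$ is a *holder* of a served node if the node's witness for $p$ is marked in the process of $p$. A served node is *expensive* if it has a holder outside $P_A$, or more than $\rho_j$ holders in $P_A$. Otherwise it is *cheap*. An expensive node remains expensive.

**Lemma 4.7.** *Every served node has a holder. In particular, an attack of level $L$ has no cheap nodes.*

**Proof.** By Claim 4.4, some machine $p$ performed the update in which the node stores its block from $A$.

The resulting state also contains the blocks that the node got from the ancestors of $A$. Indeed, each ancestor gives it only one block, and other attacks of that ancestor's type affect only steps opened outside that ancestor's interval.

The witness for $p$ can thus be recovered from the view of $p$ using $O(1)$ words, so it is marked. The second statement follows because $\rho_L<1$. ∎

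**Setting up a child.** Suppose a child $A'$ of $A$ starts now. We engage a job in $A'$ exactly when it currently has at least
$$f_j=2x_{j+1}u_{j+1}/\mu_j$$
cheap nodes in $A$.

**Lemma 4.8.** *There are a target, pools and witnesses for $A'$ with the required properties.*

**Proof.** Put each machine of $P_A$ into $P_{A'}$ independently with probability $\pi_j$. By Markov's inequality, $|P_{A'}|\le n/g_{j+1}^3$ with probability at least $1/2$.

Fix $f_j$ cheap nodes of an engaged job, and let $Y$ count those whose holders all lie in $P_{A'}$. Then $\mathrm{E}[Y]\ge\mu_jf_j$. Let $c_p$ be the number of these $f_j$ nodes that $p$ holds. We have $c_p\le t\Delta$ by (3), and $\sum_pc_p\le\rho f_j$. Since $f_j\ge n/\Delta$, the bounded differences inequality gives
$$\Pr[Y<\mu_jf_j/2]\le\exp\Big(-\frac{\mu_j^2f_j}{2\rho t\Delta}\Big)\le\exp\Big(-\frac{n}{2t\Delta^5}\Big)\le\exp(-n^{\varepsilon/2}).$$
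By a union bound over the jobs, some choice of $P_{A'}$ is small enough and gives $Y\ge x_{j+1}u_{j+1}$ for every engaged job. We take the pools from the nodes counted by $Y$.

A machine $p\notin P_{A'}$ is not a holder of any node in these pools, so their witnesses for $p$ in $A$ are unmarked. We keep them as the witnesses in $A'$. They are $(\ell_j/16,\kappa_{j+1})$-hidden if $p\in P_A$, and $(\ell_{j-1}/32,\kappa_{j+1})$-hidden otherwise. Both suffice, since $\ell_{j-1}\ge2\ell_j$. ∎

This completes the description of the adversary.

### 4.4 Counting the Steps

Let $e(A,J)$ be the number of expensive nodes of job $J$ at the end of attack $A$. Define the *cost* of $J$ as
$$\mathrm{cost}(J)=\sum_{j=0}^{L}\ \sum_{A\text{ of level }j}\frac{e(A,J)}{u_j}.$$
We show that the bandwidth limits the total cost, and that every finished job has a large cost.

**Lemma 4.9.** *We have $\sum_J\mathrm{cost}(J)=O(\eta\,t\Delta)$, where the hidden constant does not depend on $\eta$.*

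**Proof.** Consider an attack $A$ of level $j$. By Lemmas 4.3 and 4.5, each machine in $P_A$ marks $O(|I_A|n/\ell_j)$ blocks, and each other machine marks $O(|I_A|n/(\theta\ell_j))$ blocks. Since $|P_A|\le n/g_j^3$ and $\theta\ge\rho_jg_j^3$,
$$\sum_Je(A,J)=O\Big(\frac{|I_A|\,n^2}{g_j^3\rho_j\ell_j}\Big).$$
The lengths $|I_A|$ of all attacks of level $j$ sum to at most $Rg_j/2^j$. Also, $u_j\ell_j=nw/(g_j\Delta)$ and $2^j\rho_j=\rho$. Level $j$ therefore contributes
$$O\Big(\frac{Rn\Delta}{g_j\rho w}\Big)=O\Big(\frac{\eta\,t\Delta}{g_j}\Big).$$
The lemma follows from $\sum_j1/g_j\le2$. ∎

**Lemma 4.10.** *If job $J$ opens all $\Delta$ steps within $R$ rounds, then $\mathrm{cost}(J)\ge\Delta/2$.*

**Proof.** We select the attacks whose time scales match the speed of $J$.

*Pieces.* The only *$0$-piece* is $[R]$. For $1\le j\le L$, split each $(j-1)$-piece into its maximal sub-intervals that are $j$-intervals and in which $J$ opens at most $x_j$ steps. These are the *$j$-pieces*. They partition $[R]$, because intervals of length one qualify by Claim 4.4.

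Let $N_j$ be the number of $j$-pieces. A $j$-piece is either a whole $(j-1)$-piece, or lies in a $j$-interval of the next larger length in which $J$ opens more than $x_j$ steps. There are at most $q_j\Delta/x_j$ intervals of the latter kind, and each accounts for at most $\gamma_j$ pieces. Thus $N_j\le N_{j-1}+q_j\gamma_j\Delta/x_j$. Since $x_{j-1}\ge2q_{j-1}\gamma_{j-1}x_j$, induction gives
$$N_j\le2q_j\gamma_j\Delta/x_j.\tag{4}$$

*Charging.* Each $j$-piece, together with the pieces of lower levels that contain it, forms an attack of level $j$. Each step of $J$ is opened during exactly one such attack per level. We charge the step to the deepest of these in which $J$ is engaged. One exists, because every job is engaged at level $0$.

Let $A$ be such an attack of level $j<L$ that receives a charge. Consider the last $(j+1)$-piece inside $I_A$ in whose attack $J$ is not engaged. Let $y\le x_j$ be the number of steps that $J$ opens in $I_A$ before this piece. At most $y+x_{j+1}$ steps are charged to $A$.

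When this piece starts, $J$ has at least $(y-1)u_j$ served nodes in $A$, and fewer than $f_j$ of them are cheap. Hence $(y-1)u_j\le f_j+e(A,J)$. The charge of $A$ is therefore at most
$$1+\frac{f_j}{u_j}+x_{j+1}+\frac{e(A,J)}{u_j}\ \le\ \frac{4\theta x_{j+1}}{\mu_j}+\frac{e(A,J)}{u_j}.$$
The bound on the right also holds for $j=L$. There, all served nodes are expensive by Lemma 4.7, so the charge is at most $1+e(A,J)/u_L$.

*Summing.* By (4) and the definition of $x_j$,
$$\Delta\le\mathrm{cost}(J)+\sum_{j=0}^LN_j\frac{4\theta x_{j+1}}{\mu_j}\le\mathrm{cost}(J)+\sum_{j=0}^L\frac{8q_j\Delta}{\theta}\le\mathrm{cost}(J)+\frac{\Delta}{2}.\qquad∎$$

**Proof of Theorem 1.3.** By Claim 4.2, the constructed jobs have the required parameters. If the algorithm finishes within $R$ rounds, then every job opens all of its steps, by Definition 2.2(3). Lemmas 4.9 and 4.10 then give $t\Delta/2\le O(\eta\,t\Delta)$, which is false for a sufficiently small constant $\eta$. The algorithm therefore needs at least $R=\Omega(\tau\log\tau)$ rounds. ∎

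## 5 Discussion

Random shuffling pays its logarithm on the dilation, while Theorem 1.1 pays it on $t+\mathsf{GC}$. Theorem 1.3 shows that, for $t\le n^{1-\varepsilon}$, a deterministic black-box algorithm cannot move the logarithm to the dilation without making it nearly linear in $t$.

For long and sparse jobs, our bound is the better of the two. Consider $\lfloor\ell/\log\ell\rfloor$ I/O efficient jobs, each with $\ell$ rounds and $O(n^2)$ messages. Theorem 1.1 schedules all of them in $O(\ell)$ rounds, within a constant factor of the time of one job.

Three questions remain open. First, our algorithms use exponential local time to find the placement and to maintain the reservations. Can the same round complexity be achieved in polynomial local time? Second, for $\mathsf{GC}\le\tau$ and $2\le\mathsf{dilation}\le\tau$, the bound (1) gives $O(\tau\log\mathsf{dilation})$ rounds. Theorem 1.3 matches this only when the dilation is polynomial in $\tau$, and we do not know the answer for smaller dilation. Third, our lower bound does not cover algorithms that execute protocols speculatively or inspect their code. Can either ability remove the logarithm?
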